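# A short convergence proof for a class of conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai and Yuan introduced a class of conjugate gradient methods, with a parameter $\lambda\in[0,1]$, that joins the Fletcher–Reeves method to the Dai–Yuan method. Their main theorem concerns $\lambda>0$, an objective that is bounded below and has a Lipschitz gradient near the initial level set, and a generalized Wolfe line search with $\lambda(\sigma_1+\sigma_2)\le1$. It states that all directions are descent directions and that $\liminf\|g_k\|=0$. We derive this theorem from one linear recurrence and one telescoping inequality, quoting no auxiliary result. The same two steps give their other convergence theorems, two of them under weaker hypotheses.

**Keywords:** unconstrained optimization, conjugate gradient, Wolfe conditions, global convergence, potential function.

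Let $f$ be a smooth function on $\mathbb R^n$ with gradient $g$. To solve

$$\min f(x),\qquad x\in\mathbb R^n,\tag{0.1}$$

a conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k,\tag{0.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{0.3}$$

Here $g_k=g(x_k)$, the stepsize $\alpha_k>0$ comes from a line search, and the scalar $\beta_k$ specifies the method. We call the method globally convergent if

$$\liminf_{k\to\infty}\|g_k\|=0,\tag{0.4}$$

the norm being Euclidean.

Dai and Yuan [1] studied the class

$$\beta_k=\frac{\|g_k\|^2}{D_k},\qquad D_k=\lambda\|g_{k-1}\|^2+(1-\lambda)\,d_{k-1}^T(g_k-g_{k-1}),\qquad \lambda\in[0,1].\tag{0.5}$$

For $\lambda=1$ this is the Fletcher–Reeves (FR) method [2]. Its convergence under the strong Wolfe line search was proved by Al-Baali [3] for $\sigma<1/2$, and [4] covers the endpoint. For $\lambda=0$ it is the Dai–Yuan (DY) method [5], which needs only the Wolfe conditions. Larger families and hybrid methods are treated in [6, 7, 8], and [9] is a survey.

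The analysis in [1] starts from the observation that (0.5) is equivalent to

$$\beta_k=\phi_k/\phi_{k-1},\tag{0.6}$$

where

$$\phi_k=\lambda\|g_k\|^2-(1-\lambda)g_k^Td_k.\tag{0.7}$$

Its main result, [1, Theorem 3.2], establishes both descent and (0.4) for $\lambda\in(0,1]$, under Assumption 1.1 and the line search (1.2)–(1.3) below with $\lambda(\sigma_1+\sigma_2)\le1$. Descent is obtained there from a fractional-linear recurrence for $-g_k^Td_k/\|g_k\|^2$. Convergence then requires an estimate for pairs of consecutive iterations, a lemma on divergent series, and Zoutendijk's condition.

Two observations make these steps unnecessary. First, the ratio $r_k=-g_k^Td_k/\phi_k$ satisfies the *linear* recurrence

$$r_k=1+\lambda l_{k-1}r_{k-1},$$

where the line search keeps $l_{k-1}$ in $[-\sigma_2,\sigma_1]$. This is Al-Baali's recurrence for the FR method with an extra factor $\lambda$, so his induction proves descent for the whole class. The recurrence also shows that $r_k$ cannot tend to zero. Second, if (0.4) fails, then $\|d_k\|^2/\phi_k^2$, multiplied by a suitably shifted and scaled function value, is a positive quantity that eventually falls by at least $r_k^2/2$ at each step. This forces $r_k\to0$.

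Section 1 fixes the assumptions. Section 2 proves the second observation for any method with $|\beta_k|\le\phi_k/\phi_{k-1}$. Section 3 proves the recurrence and the three theorems on the class, numbered as in [1]. Section 4 compares the argument with earlier ones.

## 1. Preliminaries

We write $f_k=f(x_k)$. As in [1], we consider only runs in which no $g_k$ vanishes, and we use the following hypothesis.

**Assumption 1.1** The function $f$ has a finite infimum on $\mathcal L=\{x:f(x)\le f_1\}$. There are a neighborhood $\mathcal N$ of $\mathcal L$, on which $f$ is differentiable, and a constant $L>0$ with

$$\|g(x)-g(z)\|\le L\|x-z\|\qquad(x,z\in\mathcal N).\tag{1.1}$$

Whenever $d_k$ is a descent direction, that is, $g_k^Td_k<0$, the stepsize is required to satisfy

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\tag{1.2}$$

$$-\sigma_2\le l_k\le\sigma_1,\qquad\text{where } l_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}.\tag{1.3}$$

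The constants obey $0<\delta<\sigma_1<1$ and $0\le\sigma_2\le\infty$. The choice $\sigma_2=\infty$ gives the Wolfe line search, and $\sigma_1=\sigma_2=\sigma$ gives the strong Wolfe line search.

Suppose that Assumption 1.1 holds and that all directions are descent directions. By (1.2) the iterates stay in $\mathcal L$, and $f_k$ decreases to a finite limit $f_*$. By (1.3) and (1.1),

$$(1-\sigma_1)(-g_k^Td_k)\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2.$$

Inserting this lower bound for $\alpha_k$ into (1.2) gives the classical one-step estimate [10, 11]

$$(f_k-f_{k+1})\,\|d_k\|^2\ge c\,(g_k^Td_k)^2,\qquad c=\delta(1-\sigma_1)/L.\tag{1.4}$$

The main theorem needs nothing more. The next standard fact is used only to remove the bounded level set assumed in [1, Theorem 3.1]. For a bounded level set it is immediate from (1.1).

**Lemma 1.2** *Under Assumption 1.1, $g$ is bounded on $\mathcal L$.*

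**Proof** Fix $x\in\mathcal L$ and put $x(s)=x-sg(x)$. Since $\mathcal L$ is closed, there is a largest $S\in[0,1/L]$ such that $x([0,S])\subset\mathcal L$. For some $\varepsilon>0$ we have $x([0,S+\varepsilon])\subset\mathcal N$, and integration using (1.1) gives

$$f(x(s))\le f(x)-s(1-Ls/2)\|g(x)\|^2\qquad(0\le s\le S+\varepsilon).$$

Thus $x(s)$ remains in $\mathcal L$ slightly beyond $S$, which forces $S=1/L$. Taking $s=1/L$ yields $\|g(x)\|^2\le2L(f_1-\inf_{\mathcal L}f)$. $\square$

## 2. Convergence of a general method

In this section $\{\phi_k\}$ is any positive sequence. Following [1], put

$$t_k=\frac{\|d_k\|^2}{\phi_k^2},\qquad r_k=-\frac{g_k^Td_k}{\phi_k}.\tag{2.1}$$

**Theorem 2.1** *Let Assumption 1.1 hold. Suppose that the method (0.2)–(0.3) generates descent directions, that its stepsizes satisfy (1.2)–(1.3), and that $|\beta_k|\le\phi_k/\phi_{k-1}$ for $k\ge2$. If (0.4) fails, then*

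$$\sum_{k\ge1}\Big(r_k^2+\frac{\|g_k\|^2}{\phi_k^2}\Big)<\infty.\tag{2.2}$$

**Proof** Taking squared norms in $d_k+g_k=\beta_kd_{k-1}$ gives

$$\|d_k\|^2-\beta_k^2\|d_{k-1}\|^2=-2g_k^Td_k-\|g_k\|^2\le\frac{2(g_k^Td_k)^2}{\|g_k\|^2}-\frac{\|g_k\|^2}{2},$$

where the inequality is $(2g_k^Td_k+\|g_k\|^2)^2\ge0$ rearranged. After division by $\phi_k^2$,

$$t_k-t_{k-1}\le\frac{2r_k^2}{\|g_k\|^2}-\frac{\|g_k\|^2}{2\phi_k^2}.\tag{2.3}$$

Since (0.4) fails, there is $\gamma>0$ with $\|g_k\|^2\ge8\gamma$ for all $k$. Set

$$h_k=\gamma+(f_k-f_*)/c.$$

Then (1.4) reads $(h_k-h_{k+1})t_k\ge r_k^2$. Since $h_k$ decreases to $\gamma$, we have $\gamma\le h_k\le\|g_k\|^2/4$ for all large $k$. For these $k$, (2.3) gives

$$h_kt_{k-1}-h_{k+1}t_k=(h_k-h_{k+1})t_k-h_k(t_k-t_{k-1})\ge\frac{r_k^2}{2}+\frac{\gamma\|g_k\|^2}{2\phi_k^2}.\tag{2.4}$$

The left side telescopes and $h_{k+1}t_k\ge0$, so (2.2) follows. $\square$

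Theorems 2.2 and 2.3 of [1] say that (0.4) holds for a method of the form (0.6), with descent directions and Wolfe steps, if $\sum r_k^2=\infty$ or if $\sum\|g_k\|^2/\phi_k^2=\infty$, respectively. Both are contained in Theorem 2.1, applied to $|\phi_k|$.

## 3. Global convergence of the class

From now on $\phi_k$ is given by (0.7), so that $\phi_1=\|g_1\|^2$ and $r_1=1$. For $k\ge2$ put $w_k=g_k^Td_{k-1}$. Whatever the value of $\beta_k$, (0.3) and the definitions of $\phi_k$ and $D_k$ give

$$-g_k^Td_k=\|g_k\|^2-\beta_kw_k,\qquad \phi_k=\|g_k\|^2-(1-\lambda)\beta_kw_k,\qquad D_k=\phi_{k-1}+(1-\lambda)w_k.\tag{3.1}$$

Hence

$$\phi_k-\beta_k\phi_{k-1}=\|g_k\|^2-\beta_kD_k,\tag{3.2}$$

$$-g_k^Td_k=\phi_k-\lambda\beta_kw_k.\tag{3.3}$$

Identity (3.2) shows that (0.5) and (0.6)–(0.7) describe the same method.

Now let $\beta_k$ be given by (0.5), and suppose that $d_{k-1}$ is a descent direction. Then $\phi_{k-1}>0$. Also $D_k>0$, because $d_{k-1}^T(g_k-g_{k-1})>0$ by (1.3). So $\beta_k$ is well defined, and $\phi_k=\beta_k\phi_{k-1}>0$ by (3.2). Since $w_k=-l_{k-1}r_{k-1}\phi_{k-1}$, division of (3.3) by $\phi_k$ yields

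$$r_k=1+\lambda l_{k-1}r_{k-1}.\tag{3.4}$$

We begin with the case in which descent is assumed. The corresponding theorem in [1] also requires $\mathcal L$ to be bounded.

**Theorem 3.1** *Let Assumption 1.1 hold and let $\lambda\in[0,1]$. If the method (0.2), (0.3), (0.5) with the Wolfe line search generates only descent directions, then*

$$\phi_k\le\|g_k\|^2/(1-\sigma_1)\qquad(k\ge1),\tag{3.5}$$

*and (0.4) holds.*

**Proof** By (1.3), $D_k\ge(1-\sigma_1)\phi_{k-1}$. As $\phi_k=\|g_k\|^2\phi_{k-1}/D_k$ for $k\ge2$, and $\phi_1=\|g_1\|^2$, we obtain (3.5).

If (0.4) fails, Theorem 2.1 gives $r_k\to0$ and $\|g_k\|/\phi_k\to0$. But (0.7) says that

$$1=\lambda\|g_k\|\cdot\frac{\|g_k\|}{\phi_k}+(1-\lambda)r_k,$$

and the right side tends to zero by Lemma 1.2. This is a contradiction. $\square$

We come to the main theorem. Its proof uses only (3.4) and Theorem 2.1.

**Theorem 3.2** *Let Assumption 1.1 hold and let $\lambda\in(0,1]$. Apply the method (0.2), (0.3), (0.5) with the line search (1.2)–(1.3), where*

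$$\sigma_1+\sigma_2\le1/\lambda.\tag{3.6}$$

*Then the method is well defined, $g_k^Td_k<0$ for every $k$, and (0.4) holds.*

**Proof** Let $R=1/(1-\lambda\sigma_1)>1$, so that (3.6) reads $\lambda\sigma_2\le1/R$. We show by induction that $\phi_k>0$ and $0<r_k<R$, which implies descent. This is true for $k=1$. If it is true for $k-1$, then $d_{k-1}$ is a descent direction, so $\beta_k$ is defined, $\phi_k>0$, and (3.4) holds. By (1.3),

$$0<1-r_{k-1}/R\le r_k<1+\lambda\sigma_1R=R.$$

This completes the induction.

If (0.4) fails, then $r_k\to0$ by Theorem 2.1. Since $\{l_k\}$ is bounded, letting $k\to\infty$ in (3.4) gives $0=1$. $\square$

For $\lambda=0$, (3.4) is simply $r_k=1$. Descent and convergence then follow with $\sigma_2=\infty$, which is the result of [5].

Finally we treat the methods obtained by scaling (0.5). Theorem 3.3 of [1] assumes $\sigma\le1/2$, but the proof below needs only $\lambda\sigma\le1/2$. For $\lambda=1$ and $\lambda=0$, these methods go back to [7] and [8] respectively.

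**Theorem 3.3** *Let Assumption 1.1 hold and let $\lambda\in[0,1]$. Apply (0.2)–(0.3) with the strong Wolfe line search, where $\lambda\sigma\le1/2$, and with*

$$\beta_k=\tau_k\frac{\|g_k\|^2}{D_k},\qquad\frac{\sigma-1}{1+(1-2\lambda)\sigma}\le\tau_k\le1.\tag{3.7}$$

*Then the method is well defined, $g_k^Td_k<0$ for every $k$, and (0.4) holds.*

**Proof** Let $R=1/(1-\lambda\sigma)$. We show by induction that

$$\phi_k>0,\qquad0<r_k<2,\qquad r_k\le R.\tag{3.8}$$

This is true for $k=1$. Assume it for $k-1$. By (3.1) and (1.3),

$$\rho_k:=D_k/\phi_{k-1}=1-(1-\lambda)l_{k-1}r_{k-1}\ge1-(1-\lambda)\sigma R=(1-\sigma)R>0.$$

Thus $\beta_k$ is defined, and (3.7) and (3.2) give

$$\beta_k\phi_{k-1}=\frac{\|g_k\|^2}{\rho_k}\,\tau_k,\qquad\phi_k=\frac{\|g_k\|^2}{\rho_k}\,\big[\tau_k+(1-\tau_k)\rho_k\big].$$

The bracket is positive and at least $|\tau_k|$. For $0\le\tau_k\le1$ this is clear. For $\tau_k<0$ it holds because the lower bound in (3.7) is equivalent to $(1-\tau_k)(1-\sigma)R\ge-2\tau_k$. Therefore $\phi_k>0$ and $|\beta_k|\le\phi_k/\phi_{k-1}$. Dividing (3.3) by $\phi_k$ now gives

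$$|r_k-1|\le\lambda\sigma r_{k-1}.\tag{3.9}$$

The right side is less than $1$ and at most $\lambda\sigma R=R-1$. This proves (3.8), and hence descent.

If (0.4) fails, Theorem 2.1 gives $r_k\to0$, which contradicts (3.9). $\square$

## 4. Some remarks

The complete proof of Theorem 3.2 consists of the one-step estimate (1.4), the telescoping inequality (2.4), the recurrence (3.4), and a one-line induction. Compared with [1], it makes three savings.

1. The lemma on monotonicity of fractional-linear functions, invoked four times in the original proof, is not needed, because (3.4) is linear. The induction loses no information: for a descent direction and $\lambda>0$, the bound $r_k<R$ is equivalent to the bound $-g_k^Td_k/\|g_k\|^2<1/(1-\sigma_1)$ of [1].
2. No lower bound for $\max\{r_{k-1},r_k\}$ has to be computed or transferred between two normalizations. Passing to the limit in (3.4) is enough.
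3. The summed identity for $t_k$, the lemma on divergent series, the Zoutendijk series, and the separate proofs of two convergence criteria are all replaced by (2.3)–(2.4).

Several ingredients are borrowed. The quantities $\phi_k$, $t_k$ and $r_k$, the squaring of $d_k+g_k=\beta_kd_{k-1}$, and the two criteria combined in Theorem 2.1 come from [1], which also notes that the criteria extend to $|\beta_k|\le\phi_k/\phi_{k-1}$. The cases $\lambda=1$ and $\lambda=0$ of (3.4) are those of [3] and [5]. That descent can replace sufficient descent in such analyses is known from [4, 12]. The contribution here is the use of (3.4) for the whole class, together with the potential $h_{k+1}t_k$.

That potential has two relatives. Multiplying by a decreasing weight to absorb summable relative errors is a familiar device, found for instance in the lemma of Robbins and Siegmund [13]. In (2.4) the objective itself supplies the weight. Recently, Lucambio Pérez and Prudente [14, Theorem 4.3] used the finite total decrease of the objective to control the growth of scaled directions in vector optimization. The hypotheses of that theorem imply sufficient descent, and its proof ends by comparing the Zoutendijk series with the harmonic series. Theorem 2.1 needs neither sufficient descent nor this comparison.

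As in [1], the conclusion throughout is (0.4). We make no claim that the whole sequence of gradients tends to zero.
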